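\documentclass[oneside,reqno]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bV}{\overline{\mathcal{V}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\step}[2]{\smallskip\noindent\textbf{Step #1.} #2\par\noindent\textit{Proof of Step #1.} }

\begin{document}

\title[Exact conditions for Halpern's method with two mappings]{Exact conditions for the strong convergence of Halpern's method with a nonexpansive and a nonspreading mapping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine all the weights $(\beta_n)$ for which the Halpern type method of Cianciaruso, Marino, Rugiano and Scardamaglia [J. Appl. Math. (2014), 473243] converges strongly for every nonexpansive mapping and every nonspreading mapping with a common fixed point, and we identify the limit. If $\limsup\beta_n<1$, the mappings need not be averaged. In particular, Halpern's original iteration converges strongly for every nonspreading mapping with a fixed point.
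\end{abstract}
\maketitle

\section{Introduction}

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. We write $Fix(T)$ for the fixed point set of a mapping $T:C\to C$, and $P_D$ for the metric projection onto a nonempty closed convex set $D$. The mapping $T$ is nonexpansive if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in C$. It is quasi-nonexpansive if $Fix(T)\ne\emptyset$ and this inequality holds whenever $y\in Fix(T)$.

Given $u,x_1\in C$ and $(\alpha_n)\subset(0,1)$, Halpern's method \cite{Halpern} is the iteration
\begin{equation}\label{halpern}
x_{n+1}=\alpha_nu+(1-\alpha_n)Tx_n .
\end{equation}
Halpern observed that it cannot converge to a fixed point for all nonexpansive mappings having one unless
\[
\text{(C1)}\quad\lim_{n\to\infty}\alpha_n=0,\qquad\qquad
\text{(C2)}\quad\sum_{n=1}^\infty\alpha_n=\infty .
\]
By results of Chidume and Chidume \cite{Chidume} and of Suzuki \cite{Suzuki07}, these two conditions suffice once $T$ is replaced by the averaged type mapping
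\[
A_T=(1-\delta)I+\delta T
\]
with $0<\delta<1$. We shall also allow $\delta=1$, in which case $A_T=T$.

Following Kohsaka and Takahashi \cite{KT}, a mapping $S:C\to C$ is called nonspreading if
\begin{equation}\label{nonspr}
2\|Sx-Sy\|^2\le\|Sx-y\|^2+\|x-Sy\|^2,\qquad x,y\in C.
\end{equation}
Such a mapping may be discontinuous. Kurokawa and Takahashi \cite{Kurokawa} proved strong convergence for a variant of \eqref{halpern} built on Ces\`aro means, and left open whether a theorem of Halpern's type holds for nonspreading mappings. Osilike and Isiogugu \cite{Osilike} obtained one by using $A_S$, with $\delta<1$, in place of $S$.

For a pair formed by a nonexpansive and a nonspreading mapping, a weakly convergent method was given by Iemoto and Takahashi \cite{IT}. Cianciaruso, Marino, Rugiano and Scardamaglia then introduced the scheme
\begin{equation}\label{scheme}
u,x_1\in C,\qquad x_{n+1}=\alpha_nu+(1-\alpha_n)\big[\beta_nA_Tx_n+(1-\beta_n)A_Sx_n\big],
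\end{equation}
where $(\beta_n)\subset[0,1]$, and proved the next result.

\begin{thm}[\cite{CMRS}]\label{source}
Let $T$ be nonexpansive and $S$ nonspreading, with $F=Fix(T)\cap Fix(S)\neq\emptyset$. Assume \textup{(C1)}, \textup{(C2)} and $0<\delta<1$. Then \eqref{scheme} converges strongly
\begin{enumerate}
\item[(i)] to a point of $Fix(T)$, if $\sum(1-\beta_n)<\infty$;
\item[(ii)] to a point of $Fix(S)$, if $\sum\beta_n<\infty$;
\item[(iii)] to a point of $F$, if $\liminf\beta_n(1-\beta_n)>0$.
\end{enumerate}
\end{thm}

Garcia Falset, Llorens-Fuster, Marino and Rugiano \cite[Theorem 3]{GLMR} treated the same three cases for $\delta=1$ and a strongly quasi-nonexpansive $S$ with $I-S$ demiclosed at $0$. They assume in addition $\sum|\alpha_{n+1}-\alpha_n|<\infty$ in (i) and $\beta_n/\alpha_n\to0$ in (ii). Aoyama \cite{Aoyama} simplified and generalized their theorem; in particular he extended the third case to two quasi-nonexpansive mappings. General convergence criteria for sequences of Halpern type can be found in \cite{JS}.

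For two nonexpansive mappings, closely related schemes appear in the theory of hierarchical fixed point problems \cite{MM,CMMY,MX}. There one assumes that $\beta_n/\alpha_n$ has a limit and, for the explicit schemes, that the parameters vary slowly. A finite positive limit leads to a variational inequality of the kind we shall meet in \eqref{ztau}.

These results give sufficient conditions on $(\beta_n)$. Our aim is a condition that is also necessary. Put
\[
t_n=\sum_{k<n}\alpha_k,\qquad W(t,h)=\{n\in\N:\ t\le t_n<t+h\}.
\]
We say that a nonnegative sequence $c=(c_n)$ has \emph{density} $\tau\in[0,\infty]$, and write $d(c)=\tau$, if
\begin{equation}\label{density}
\lim_{t\to\infty}\frac1h\sum_{n\in W(t,h)}c_n=\tau\qquad\text{for every }h>0 .
\end{equation}
This way of measuring time is borrowed from stochastic approximation \cite{KC}. We prove in Theorem \ref{main} that, in the setting of Theorem \ref{source}, the scheme \eqref{scheme} converges strongly for all choices of $H,C,T,S,u,x_1$ \emph{if and only if}
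\begin{equation}\label{three}
d(1-\beta)=0,\qquad\text{or}\qquad d(\beta)\in[0,\infty),\qquad\text{or}\qquad d(\beta)=d(1-\beta)=\infty .
\end{equation}
We find the limit in each case, and in the first two we do not need a common fixed point. The condition is not symmetric in $T$ and $S$: if $0<d(1-\beta)<\infty$, the method can diverge on the real line.

The same characterization holds for $\delta=1$ when $\limsup\beta_n<1$. Taking $\beta_n=0$, we get a positive answer to the question of Kurokawa and Takahashi for the unmodified iteration \eqref{halpern}, under (C1) and (C2) alone.

Under \eqref{three} the weights may be very irregular. For instance, they may take only the values $0$ and $1$, with arbitrarily long runs of each. The main point of the proof is that, nevertheless, each scalar sequence $(\langle v,x_n\rangle)$ is a uniform limit of sequences whose variation over $W(t,1)$ stays bounded as $t\to\infty$.

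\section{Preliminaries}

We start with three standard facts.

\begin{lem}\label{hilbert}
Let $x,y\in H$, let $\lambda\in[0,1]$ and let $D\subset H$ be nonempty, closed and convex. Then:
\begin{enumerate}
\item $\|\lambda x+(1-\lambda)y\|^2=\lambda\|x\|^2+(1-\lambda)\|y\|^2-\lambda(1-\lambda)\|x-y\|^2$;
\item $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$;
\item $\langle x-P_Dx,q-P_Dx\rangle\le0$ for all $q\in D$.
\end{enumerate}
\end{lem}

Recall that $I-R$ is demiclosed at $0$ if $y_n\rightharpoonup y$ and $y_n-Ry_n\to0$ imply $Ry=y$.

\begin{lem}\label{maps}
Let $R:C\to C$ be nonexpansive or nonspreading, and let $0<\delta\le1$.
\begin{enumerate}
\item $\|Rx-y\|\le\|x-y\|+4\|y-Ry\|$ for all $x,y\in C$.
\item If $Fix(R)\ne\emptyset$, then $R$ is quasi-nonexpansive, $Fix(R)$ is closed and convex, $I-R$ is demiclosed at $0$, and
\begin{equation}\label{averaged}
\|A_Rx-q\|^2\le\|x-q\|^2-\delta(1-\delta)\|x-Rx\|^2,\qquad x\in C,\ q\in Fix(R).
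\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
(1) This is clear if $R$ is nonexpansive. If $R$ is nonspreading, put $s=\|Rx-Ry\|$, $r=\|x-y\|$ and $b=\|y-Ry\|$. By \eqref{nonspr}, $2s^2\le(s+b)^2+(r+b)^2$. Hence $(s-b)^2\le2b^2+(r+b)^2\le(r+2b)^2$, and $\|Rx-y\|\le s+b\le r+4b$.

(2) Quasi-nonexpansiveness follows from the definitions, and it gives \eqref{averaged} by Lemma \ref{hilbert}(1). For the properties of $Fix(R)$ see \cite{Itoh}. For demiclosedness see \cite{GK} in the nonexpansive case and \cite{IT} in the nonspreading case.
\end{proof}

Demiclosedness will be used in the following form, often with $R_1=R_2$ and $y_1=y_2$.

\begin{lem}\label{demi}
Let $R_1,R_2:C\to C$ be such that $I-R_1$ and $I-R_2$ are demiclosed at $0$. Let $B$ be a closed ball, and let $\psi:H\to\R$ be weakly continuous with $\psi<\varepsilon$ on $Fix(R_1)\cap Fix(R_2)\cap B$. If $\eta>0$ is small enough, then $\psi(y_1)<\varepsilon$ and $\psi(y_2)<\varepsilon$ for all $y_1,y_2\in C\cap B$ such that
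\[
\max\{\|y_1-R_1y_1\|,\ \|y_2-R_2y_2\|,\ \|y_1-y_2\|\}\le\eta .
\]
\end{lem}

\begin{proof}
Otherwise there is an exceptional pair for each $\eta=1/k$. Along a subsequence, both members of these pairs converge weakly to the same $y\in C\cap B$. Then $y$ is fixed by $R_1$ and $R_2$, while $\psi(y)\ge\varepsilon$.
\end{proof}

From now on $(\alpha_n)\subset(0,1)$ satisfies (C1) and (C2). Each window $W(t,h)$ is then a \emph{block}, that is, a finite and possibly empty set of consecutive integers. For fixed $h>0$ and $t\to\infty$, we have $\sum_{n\in W(t,h)}\alpha_n\to h$, and the cardinality of $W(t,h)$ tends to infinity. For a real sequence $(e_n)$ define
\[
\Lambda(e_n)=\limsup_{t\to\infty}\ \max\Big\{\sum_{n\in J}e_n:\ J\subset W(t,1)\text{ is a block}\Big\}\in[0,\infty].
\]
The functional $\Lambda$ is monotone, subadditive and positively homogeneous, and it is not affected by finitely many terms. We use the following terminology.
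\begin{itemize}
\item $\cL$ is the set of nonnegative sequences $(c_n)$ with $\Lambda(c_n)<\infty$.
\item A set $E\subset\N$ is \emph{sparse} if its indicator $\one_E$ belongs to $\cL$.
\item A real sequence $(r_n)$ is \emph{almost null} if $\{n:|r_n|>\eta\}$ is sparse for every $\eta>0$.
\item $\cV$ is the space of bounded real sequences $(g_n)$ with $(|g_{n+1}-g_n|)\in\cL$, and $\bV$ is its closure in the supremum norm.
\end{itemize}
Finite sets are sparse, and so are subsets, finite unions and translates of sparse sets. (Translation by $i$ changes the number of points in a block by at most $|i|$.) Every member of $\cL$ is almost null. The spaces $\cV$ and $\bV$ contain the constants and are invariant under the shift $(g_n)\mapsto(g_{n+1})$. A bounded sequence vanishing off a sparse set lies in $\cV$, so a bounded almost null sequence lies in $\bV$. Finally,
\begin{equation}\label{finite}
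d(c)=\tau<\infty\quad\Longrightarrow\quad\Lambda(c_n)=\tau\ \text{ and }\ c_n\to0,
\end{equation}
the last assertion because $c_n\le\sum_{k\in W(t_n,h)}c_k\to\tau h$ for every $h>0$. In particular $(\alpha_n)\in\cL$.

\begin{lem}\label{telescope}
Let $(g_n)$ be bounded and suppose that $g_{n+1}\le g_n-b_n+c_n$, where $b_n\ge0$ and $(c_n)\in\cL$. Then $(b_n)\in\cL$ and $(g_n)\in\cV$.
\end{lem}

\begin{proof}
Sum over $W(t,1)$ the inequalities $b_n\le g_n-g_{n+1}+c_n$ and $|g_{n+1}-g_n|\le g_n-g_{n+1}+2c_n$.
\end{proof}

The next lemma is a version for windows of a well-known lemma of Xu \cite{Xu}.

\begin{lem}\label{xu}
If $a_n\ge0$ and $a_{n+1}\le(1-\alpha_n)a_n+e_n$ for all $n$, then $\limsup a_n\le2\Lambda(e_n)$.
\end{lem}

\begin{proof}
We may assume that $\Lambda(e_n)$ is finite. Let $K>\Lambda(e_n)$. For large $j$ we have $W(t_j-1,1)=\{i,\dots,j-1\}$, where $i=i(j)<j$ and $i(j)\to\infty$, and
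\[
\prod_{n=i}^{j-1}(1-\alpha_n)\le\exp\Big(-\sum_{n=i}^{j-1}\alpha_n\Big)\le\frac12 .
\]
Iteration of the hypothesis gives
\[
a_j\le\frac12a_i+\sum_{n=i}^{j-1}w_ne_n,\qquad w_n=\prod_{k=n+1}^{j-1}(1-\alpha_k).
\]
Since $0\le w_i\le\dots\le w_{j-1}=1$, the last sum is a convex combination of the sums $\sum_{n=m}^{j-1}e_n$, $i\le m<j$. So $a_j\le\frac12a_{i(j)}+K$ for large $j$. By induction $(a_n)$ is bounded, and then $\limsup a_n\le2K$.
\end{proof}

The usefulness of $\bV$ comes from two averaging properties.

\begin{lem}\label{average}
Let $(g_n)\in\bV$.
\begin{enumerate}
\item If $d(c)=\tau<\infty$, then $\Lambda\big((c_n-\tau\alpha_n)g_n\big)=0$.
\item Suppose that, for all $\varepsilon>0$ and $h\in(0,1]$, every window $W(t,h)$ with $t$ large enough contains an index $n$ with $g_n\le\varepsilon$. Then $\Lambda(\alpha_ng_n)=0$.
\end{enumerate}
\end{lem}

\begin{proof}
Fix $\varepsilon>0$, a sequence $(f_n)\in\cV$ with $\sup|f_n-g_n|\le\varepsilon$, and a number $K>\Lambda(|f_{n+1}-f_n|)$.

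(1) As $t\to\infty$, the nondecreasing functions $h\mapsto\sum_{n\in W(t,h)}c_n$ converge pointwise on $[0,1]$ to the continuous function $\tau h$. Hence they converge uniformly. The same holds for $(\alpha_n)$, with limit $h$. Every block $J\subset W(t,1)$ has the form $W(t,h_2)\setminus W(t,h_1)$ with $0\le h_1\le h_2\le1$. Therefore
\[
\omega(t):=\max_J\Big|\sum_{n\in J}(c_n-\tau\alpha_n)\Big|\to0 .
\]
For large $t$, summation by parts yields $|\sum_{n\in J}(c_n-\tau\alpha_n)f_n|\le\omega(t)(\sup|f_n|+K)$. It follows that
\[
\Lambda\big((c_n-\tau\alpha_n)g_n\big)\le\varepsilon\Lambda(c_n+\tau\alpha_n)=2\tau\varepsilon ,
\]
and $\varepsilon$ is arbitrary.

(2) Fix $m\in\N$ and split $W(t,1)$ into the windows $W_k=W(t+k/m,1/m)$, $0\le k<m$. For large $t$, each $W_k$ satisfies $\sum_{n\in W_k}\alpha_n\le2/m$ and contains an index at which $g\le\varepsilon$. Thus $g_n\le3\varepsilon+\sum_{j\in W_k}|f_{j+1}-f_j|$ for all $n\in W_k$, and
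\[
\sum_{n\in W(t,1)}\alpha_n\max\{g_n,0\}\le6\varepsilon+\frac{2K}m .
\]
Let $m\to\infty$ and then $\varepsilon\to0$.
\end{proof}

Our last tool takes the place of averaging when $\delta=1$. The asymptotic regularity of bounded exact orbits of a nonspreading mapping is due to Suzuki \cite{Suzuki14}. We need it for approximate orbits. Since $S$ may be discontinuous, these need not stay close to exact ones, so we argue directly.

\begin{prop}\label{regular}
Let $S:C\to C$ be nonspreading and let $(y_n)$ be a bounded sequence in $C$. If $(\|y_{n+1}-Sy_n\|)$ is almost null, then so is $(\|y_n-Sy_n\|)$.
\end{prop}

\begin{proof}
Suppose that $E=\{n:\|y_n-Sy_n\|>\varepsilon\}$ is not sparse for some $\varepsilon>0$. Finite unions of translates of sparse sets are sparse. So for each $k$ we can find $n_k\in E$, $n_k>k$, such that
\[
\|y_{n_k+i+1}-Sy_{n_k+i}\|\le1/k\qquad\text{for }|i|\le k .
\]
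For $i,j\in\mathbb Z$ put $D(i,j)=\limsup_k\|y_{n_k+i}-y_{n_k+j}\|^2$. Applying \eqref{nonspr} to $y_{n_k+i}$ and $y_{n_k+j}$ and letting $k\to\infty$, we get
\[
2D(i+1,j+1)\le D(i+1,j)+D(i,j+1).
\]
Hence the bounded sequence $\varphi(m)=\sup_{j\in\mathbb Z}D(j+m,j)$ satisfies
\[
\varphi(0)=0,\qquad 2\varphi(m)\le\varphi(m+1)+\varphi(m-1)\quad(m\ge1).
\]
This convexity gives $\varphi(m)\ge m\varphi(1)$, so $\varphi(1)=0$. Therefore $y_{n_k+1}-y_{n_k}\to0$, and then $y_{n_k}-Sy_{n_k}\to0$. This contradicts $n_k\in E$.
\end{proof}

\section{The Main result}

\begin{thm}\label{main}
Let $(\alpha_n)\subset(0,1)$ satisfy \textup{(C1)} and \textup{(C2)}, let $(\beta_n)\subset[0,1]$, and assume that
\begin{equation}\label{standing}
0<\delta<1,\qquad\text{or}\qquad\delta=1\ \text{ and }\ \limsup_{n\to\infty}\beta_n<1 .
\end{equation}
Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, let $T:C\to C$ be nonexpansive, let $S:C\to C$ be nonspreading, and put $F=Fix(T)\cap Fix(S)$. Define $(x_n)$ by \eqref{scheme} and densities by \eqref{density}.
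\begin{enumerate}
\item[(i)] If $d(1-\beta)=0$ and $Fix(T)\neq\emptyset$, then $(x_n)$ converges strongly to $P_{Fix(T)}u$.
\item[(ii)] If $d(\beta)=\tau\in[0,\infty)$ and $Fix(S)\ne\emptyset$, then $(x_n)$ converges strongly to the unique solution of
\begin{equation}\label{ztau}
z=P_{Fix(S)}\Big(\frac{u+\tau\delta\,Tz}{1+\tau\delta}\Big).
\end{equation}
For $\tau=0$ this point is $P_{Fix(S)}u$.
\item[(iii)] If $d(\beta)=d(1-\beta)=\infty$ and $F\ne\emptyset$, then $(x_n)$ converges strongly to $P_Fu$.
\end{enumerate}
Conversely:
\begin{enumerate}
\item[(iv)] If none of the three conditions in \eqref{three} holds, then one can choose $T,S,u,x_1$ as above, with $H=C=\R$ and $F=\{0\}$, so that $(x_n)$ diverges.
\end{enumerate}
\end{thm}

In the proof we write
\[
U_n=\beta_nA_T+(1-\beta_n)A_S,\qquad r_n^T=\|x_n-Tx_n\|,\qquad r_n^S=\|x_n-Sx_n\|.
\]
When $R$ denotes one of the symbols $T,S$, the other one is denoted by $Q$. The letter $M$ stands for constants independent of $n$, not always the same.

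\begin{proof}[\textbf{Proof of (i) and (ii)}]
In case (i) put $R=T$, $\gamma_n=1-\beta_n$ and $\tau=0$. In case (ii) put $R=S$ and $\gamma_n=\beta_n$. Then
\[
U_n=(1-\gamma_n)A_R+\gamma_nA_Q,\qquad d(\gamma)=\tau,\qquad Fix(R)\ne\emptyset .
\]
By \eqref{finite}, $(\gamma_n)\in\cL$ and $\gamma_n\to0$. In view of \eqref{standing}, $\delta=1$ can therefore occur only in case (ii).

\step{1}{$(x_n)$, $(Tx_n)$ and $(Sx_n)$ are bounded.}
For $q\in Fix(R)$, Lemma \ref{maps} gives
\[
\|x_{n+1}-q\|\le(1-\alpha_n)\|x_n-q\|+\alpha_n\|u-q\|+4\gamma_n\|q-Qq\|.
\]
So $(x_n)$ is bounded by Lemma \ref{xu}. The other two sequences are bounded by Lemma \ref{maps}(1).

\step{2}{$(r^R_n)$ is almost null, and $(\|x_n-q\|^2)\in\cV$ for each $q\in Fix(R)$.}
By Step 1,
\begin{equation}\label{pseudo}
\|x_{n+1}-A_Rx_n\|\le M(\alpha_n+\gamma_n)\to0 .
\end{equation}
Together with \eqref{averaged}, this implies
\begin{equation}\label{descent1}
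\begin{split}
\|x_{n+1}-q\|^2&\le\|A_Rx_n-q\|^2+M(\alpha_n+\gamma_n)\\
&\le\|x_n-q\|^2-\delta(1-\delta)(r_n^R)^2+M(\alpha_n+\gamma_n).
\end{split}
\end{equation}
Lemma \ref{telescope} gives the second assertion, and also the first if $\delta<1$. If $\delta=1$, then $A_R=S$, and the first assertion follows from \eqref{pseudo} and Proposition \ref{regular}.

\step{3}{$(\langle v,x_n\rangle)\in\bV$ for every $v\in H$.}
Since $(x_n)$ is bounded, the vectors $v$ with this property form a closed linear subspace $X$. Fix $p\in Fix(R)$. For $q\in Fix(R)$ we have
\begin{equation}\label{polar}
2\langle q-p,x_n-p\rangle=\|x_n-p\|^2-\|x_n-q\|^2+\|q-p\|^2,
\end{equation}
so $Fix(R)-p\subset X$ by Step 2. Now let $v$ be orthogonal to $Fix(R)-p$. By Step 2 and Lemma \ref{demi}, applied to $\psi(y)=|\langle v,y-p\rangle|$, the bounded sequence $(\langle v,x_n-p\rangle)$ is almost null. Hence $v\in X$. Consequently $X=H$.

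\step{4}{$(x_n)$ converges strongly to the stated point $z$.}
Put $c_n=(1-\alpha_n)\gamma_n$, so that $d(c)=\tau$. We claim that there is a decomposition
\begin{equation}\label{decomp}
x_{n+1}-z=(1-\alpha_n)p_n+\alpha_nv+e_n
\end{equation}
in which
\begin{equation}\label{props}
\begin{gathered}
\|p_n\|\le\|x_n-z\|,\qquad\Lambda(\langle e_n,x_{n+1}-z\rangle)=0,\\
\langle v,q-z\rangle\le0\quad\text{for all }q\in Fix(R).
\end{gathered}
\end{equation}
In case (i), where $z=P_{Fix(T)}u$, take
\[
p_n=A_Tx_n-z,\qquad v=u-z,\qquad e_n=c_n(A_Sx_n-A_Tx_n).
\]
Then \eqref{props} follows from \eqref{averaged}, $\Lambda(c_n)=0$ and Lemma \ref{hilbert}(3).

In case (ii), the right side of \eqref{ztau} is a contraction of $Fix(S)$ with constant $\tau\delta/(1+\tau\delta)$. So $z$ exists and is unique. Put $b=z-A_Tz=\delta(z-Tz)$ and take
\begin{gather*}
p_n=\beta_n(A_Tx_n-A_Tz)+(1-\beta_n)(A_Sx_n-z),\\
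v=u-z-\tau b,\qquad e_n=-(c_n-\tau\alpha_n)b .
\end{gather*}
Then \eqref{decomp} holds. The first property in \eqref{props} is true because $A_T$ is nonexpansive and $z\in Fix(S)$. The second follows from Step 3 and Lemma \ref{average}(1). The third is Lemma \ref{hilbert}(3) applied to \eqref{ztau}. The claim is proved.

Let $g_n=\langle v,x_{n+1}-z\rangle$. By Step 3, $(g_n)\in\bV$. By \eqref{props}, Step 2 and Lemma \ref{demi}, the set $\{n:g_n>\varepsilon\}$ is sparse for each $\varepsilon>0$. It therefore cannot contain $W(t,h)$ when $h\in(0,1]$ is fixed and $t$ is large. Thus $\Lambda(\alpha_ng_n)=0$ by Lemma \ref{average}(2). From \eqref{decomp} and Lemma \ref{hilbert}(2),
\[
\|x_{n+1}-z\|^2\le(1-\alpha_n)\|x_n-z\|^2+2\alpha_ng_n+2\langle e_n,x_{n+1}-z\rangle,
\]
and Lemma \ref{xu} shows that $x_n\to z$.
\end{proof}

\begin{proof}[\textbf{Proof of (iii)}]
The hypotheses are invariant under translations of $H$, so we may assume that $P_Fu=0$. Then $\|x_{n+1}\|\le\alpha_n\|u\|+(1-\alpha_n)\|x_n\|$. Hence $(x_n)$, $(Tx_n)$ and $(Sx_n)$ lie in a closed ball $B$ centred at $0$. For $\eta>0$ put
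\[
\kappa_n(\eta)=\beta_n\one_{\{r_n^T>\eta\}}+(1-\beta_n)\one_{\{r_n^S>\eta\}} .
\]

\step{1}{$(\|x_n\|^2)\in\cV$, $(\langle f,x_n\rangle)\in\cV$ for all $f\in\operatorname{span}F$, and $(\kappa_n(\eta))\in\cL$ for all $\eta>0$.}
Let $q\in F$. By Lemma \ref{hilbert}(1) and \eqref{averaged},
\begin{equation}\label{descent2}
\|x_{n+1}-q\|^2\le\|U_nx_n-q\|^2+M\alpha_n\le\|x_n-q\|^2-b_n+M\alpha_n,
\end{equation}
where
\[
b_n=\delta(1-\delta)\big[\beta_n(r_n^T)^2+(1-\beta_n)(r_n^S)^2\big]+\delta^2\beta_n(1-\beta_n)\|Tx_n-Sx_n\|^2 .
\]
By Lemma \ref{telescope}, $(\|x_n-q\|^2)\in\cV$ and $(b_n)\in\cL$. The first two assertions follow by taking $q=0$ and by using the identity \eqref{polar} with $p=0$. If $\delta<1$, the third follows from $\delta(1-\delta)\eta^2\kappa_n(\eta)\le b_n$.

Let $\delta=1$. Since $\limsup\beta_n<1$, we have $(\beta_n\|Tx_n-Sx_n\|^2)\in\cL$. The inequality
\[
\|x_{n+1}-Sx_n\|\le M\alpha_n+\beta_n\|Tx_n-Sx_n\|
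\]
then shows that its left side is almost null. By Proposition \ref{regular}, $(r_n^S)$ is almost null. It remains to note that
\[
\kappa_n(\eta)\le\one_{\{r_n^S>\eta/2\}}+4\eta^{-2}\beta_n\|Tx_n-Sx_n\|^2 .
\]

\smallskip
As in the study of unrestricted products of mappings (see \cite{DR}), we now look at the steps where the role of the almost fixing mapping passes from one of $T,S$ to the other. For a given $\eta>0$ define
\begin{align*}
N_R&=\{n:\ r_n^R\le\eta\}\qquad(R=T,S),\\
G&=\{n:\ \|x_{n+1}-x_n\|\le\eta\ \text{ and }\ n,n+1\in N_T\cup N_S\},\\
Z&=\{n\in G:\ (n,n+1)\in(N_T\times N_S)\cup(N_S\times N_T)\}.
\end{align*}
Directly from these definitions,
\begin{equation}\label{dichotomy}
n\in G\setminus Z\quad\Longrightarrow\quad n,n+1\in N_T\setminus N_S\ \text{ or }\ n,n+1\in N_S\setminus N_T .
\end{equation}

\step{2}{For each $\eta>0$, the set $\N\setminus G$ is sparse. Moreover, if $h\in(0,1]$, then $W(t,h)$ meets $Z$ for all large $t$.}
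Off $N_T\cup N_S$ we have $\kappa_n(\eta)=1$. Also,
\[
\|x_{n+1}-x_n\|\le M\alpha_n+\beta_nr_n^T+(1-\beta_n)r_n^S\le\frac\eta2+M\big(\alpha_n+\kappa_n(\eta/2)\big).
\]
So $\N\setminus G$ is sparse by Step 1.

Choose an integer $m>\Lambda(\one_{\N\setminus G})$. For large $t$, at least one of the windows $W(t+kh/m,h/m)$, $0\le k<m$, is contained in $G$; call it $W'$. If $W'$ does not meet $Z$, then by \eqref{dichotomy} it is disjoint from $N_S$ or from $N_T$. In that case
\[
\sum_{n\in W'}\kappa_n(\eta)\ge\min\Big\{\sum_{n\in W'}\beta_n,\ \sum_{n\in W'}(1-\beta_n)\Big\}.
\]
As $t\to\infty$, the left side stays bounded by Step 1, whereas the right side tends to infinity because $d(\beta)=d(1-\beta)=\infty$. Hence $W'$ meets $Z$ for all large $t$.

\step{3}{$(\langle v,x_n\rangle)\in\bV$ for every $v\in H$.}
Let $H_F$, $H_T$ and $H_S$ be the closed linear spans of $F$, $Fix(T)$ and $Fix(S)$. For $v\in H_F$ the assertion follows from Step 1. So we may assume that $v\perp H_F$. Fix $\varepsilon>0$.

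\emph{(a) Approximation of $v$ on each fixed point set.} Let $R\in\{T,S\}$ and $v_R=P_{H_R}v$. Since $H_F\subset H_R$, we have $v_R\perp H_F$. The set $K_R=\{\lambda q:\lambda\ge0,\ q\in Fix(R)\}$ is a convex cone, so $K_R-K_R$ is the linear span of $Fix(R)$. Choose $k_j^\pm\in K_R$ and $f_j^\pm\in\operatorname{span}F$ with
\[
k_j^+-k_j^-\to v_R,\qquad f_j^\pm-P_{H_F}k_j^\pm\to0 .
\]
Then $P_{H_F}(k_j^\pm-f_j^\pm)\to0$ and $f_j^+-f_j^-\to P_{H_F}v_R=0$. So, for a sufficiently large $j$, the vectors $w_R^\pm=k_j^\pm-f_j^\pm$ satisfy
\begin{align*}
|\langle w_R^\pm,y\rangle|&<\varepsilon\quad\text{for }y\in F\cap B,\\
|\langle v-w_R^++w_R^-,y\rangle|&<\varepsilon\quad\text{for }y\in Fix(R)\cap B .
\end{align*}
By Lemma \ref{demi} we can fix $\eta>0$ so small that, for both choices of $R$ and both signs,
\begin{align}
\max\{|\langle w_R^\pm,x_n\rangle|,\ |\langle w_R^\pm,x_{n+1}\rangle|\}&<\varepsilon\quad\text{for }n\in Z,\label{onZ}\\
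|\langle v-w_R^++w_R^-,x_n\rangle|&<\varepsilon\quad\text{for }n\in N_R.\label{onN}
\end{align}

\emph{(b) A one-sided estimate.} Let $w$ be $w_R^+$ or $w_R^-$. Write $w=\lambda q-f$ with $\lambda\ge0$, $q\in Fix(R)$ and $f\in\operatorname{span}F$. If $n\notin N_Q$, the coefficient of $A_Q$ in $U_n$ is at most $\kappa_n(\eta)$. For such $n$, convexity of the squared norm gives
\[
\|x_{n+1}-q\|^2\le\|x_n-q\|^2+M(\alpha_n+\kappa_n(\eta)),
\]
that is,
\[
2\langle q,x_n-x_{n+1}\rangle\le\|x_n\|^2-\|x_{n+1}\|^2+M(\alpha_n+\kappa_n(\eta)).
\]
By the three assertions of Step 1, there is therefore $(c_n)\in\cL$ such that
\begin{equation}\label{onesided}
\langle w,x_n\rangle-\langle w,x_{n+1}\rangle\le c_n\qquad\text{for }n\notin N_Q .
\end{equation}

\emph{(c) Truncation.} The function $\theta(s)=\operatorname{sign}(s)\max\{|s|-\varepsilon,0\}$ is nondecreasing and $1$-Lipschitz, vanishes on $[-\varepsilon,\varepsilon]$, and satisfies $|\theta(s)-s|\le\varepsilon$. Put $I_T=N_T$, $I_S=N_S\setminus N_T$ and
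\[
g_n^{R,\pm}=\theta(\langle w_R^\pm,x_n\rangle)\,\one_{I_R}(n).
\]
Fix $R$ and a sign, and write $g_n=g_n^{R,\pm}$. By \eqref{dichotomy} there are three possibilities for $n\in G$.
\begin{itemize}
\item If $n\in Z$, then $g_n=g_{n+1}=0$ by \eqref{onZ}.
\item If $n,n+1\in N_Q\setminus N_R$, then $g_n=g_{n+1}=0$ because $I_R\subset N_R$.
\item If $n,n+1\in N_R\setminus N_Q$, then both indices lie in $I_R$, and $g_n-g_{n+1}\le c_n$ by \eqref{onesided}.
\end{itemize}
Since $(g_n)$ is bounded, we obtain $g_n-g_{n+1}\le c_n+M\one_{\N\setminus G}(n)$ for all $n$. By Step 2 and Lemma \ref{telescope}, applied to $(-g_n)$, we conclude that $(g_n)\in\cV$.

Thus $\tilde g=g^{T,+}-g^{T,-}+g^{S,+}-g^{S,-}$ belongs to $\cV$. By \eqref{onN},
\[
|\tilde g_n-\langle v,x_n\rangle|\le3\varepsilon\qquad\text{for }n\in I_T\cup I_S=N_T\cup N_S .
\]
The remaining indices form a sparse set. If we redefine $\tilde g_n$ as $\langle v,x_n\rangle$ there, the sequence stays in $\cV$ and the last inequality holds for all $n$. As $\varepsilon$ is arbitrary, Step 3 is proved.

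\step{4}{$(x_n)$ converges strongly to $P_Fu=0$.}
By Lemma \ref{hilbert}(3), $\langle u,y\rangle\le0$ for $y\in F$. Given $\varepsilon>0$, Lemma \ref{demi} provides $\eta>0$ such that $\langle u,x_{n+1}\rangle<\varepsilon$ for all $n$ in the corresponding set $Z$. By Steps 2 and 3 we may apply Lemma \ref{average}(2), which gives $\Lambda(\alpha_n\langle u,x_{n+1}\rangle)=0$. By Lemma \ref{hilbert}(2),
\[
\|x_{n+1}\|^2\le(1-\alpha_n)\|x_n\|^2+2\alpha_n\langle u,x_{n+1}\rangle ,
\]
so $x_n\to0$ by Lemma \ref{xu}.
\end{proof}

\begin{proof}[\textbf{Proof of (iv)}]
For $\gamma=\beta$ and for $\gamma=1-\beta$, consider the sequence in $(0,1]$ defined by
\begin{equation}\label{test}
y_1=1,\qquad y_{n+1}=\alpha_n+\rho_ny_n,\qquad\rho_n=(1-\alpha_n)(1-\delta\gamma_n).
\end{equation}
This is \eqref{scheme} on $\R$ with $u=1$, where $(T,S)=(0,I)$ if $\gamma=\beta$ and $(T,S)=(I,0)$ if $\gamma=1-\beta$. The mappings $0$ and $I$ are both nonexpansive and nonspreading, and $F=\{0\}$. If one of these two sequences diverges, we are done. So assume that both converge.

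\step{1}{If the sequence \eqref{test} converges to $\ell$, then $\gamma$ has a density, namely
\begin{equation}\label{formula}
d(\gamma)=\frac{1-\ell}{\delta\ell}\in[0,\infty].
\end{equation}}
Summing the identity $\delta\gamma_n(1-\alpha_n)y_n=\alpha_n(1-y_n)+y_n-y_{n+1}$ over a window, we find
\[
\lim_{t\to\infty}\sum_{n\in W(t,h)}\gamma_n\,\delta(1-\alpha_n)y_n=(1-\ell)h .
\]
The positive factors $\delta(1-\alpha_n)y_n$ tend to $\delta\ell$. This gives \eqref{formula}, including $d(\gamma)=\infty$ when $\ell=0$.

\smallskip
Both $d(\beta)$ and $d(1-\beta)$ therefore exist. Since \eqref{three} fails, we must have $d(\beta)=\infty$ and $0<d(1-\beta)<\infty$. From now on $\gamma=1-\beta$. Then $0<\ell<1$ by \eqref{formula}. Moreover $\beta_n\to1$ by \eqref{finite}, so $\delta<1$ by \eqref{standing}. Hence $0<\rho_n\le1-\alpha_n$, and the products $\Pi_n=\prod_{k<n}\rho_k$ decrease strictly to $0$. Since $\inf y_n>0$, we can fix $u$ with $uy_n\ge2$ for all $n$.

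\step{2}{There are $(s_n)\subset\{0,1\}$ and a divergent sequence $(x_n)\subset[2,\infty)$ with pairwise distinct terms such that
\begin{equation}\label{control}
x_{n+1}=\alpha_nu+\rho_nx_n+(1-\alpha_n-\rho_n)s_n .
\end{equation}}
For $s_n\equiv0$, \eqref{control} is solved by $uy_n$. For $s_n\equiv1$, it is solved by $1+(u-1)y_n$. Since $\Pi_n\to0$, every solution tends to $u\ell$ if $s_n$ is eventually $0$, and to $u\ell+1-\ell$ if $s_n$ is eventually $1$.

We may thus build $(s_n)$ inductively, from sufficiently long alternating runs of zeros and ones, so that the solution $(\xi_n)$ with $\xi_1=u$ has both of these distinct numbers as cluster points. By induction, $\xi_n\ge uy_n\ge2$.

For each $\sigma>0$, the sequence $x_n=\xi_n+\sigma\Pi_n$ is again a divergent solution in $[2,\infty)$. If $m\ne n$, then $\Pi_m\neq\Pi_n$, so $x_m=x_n$ for at most one value of $\sigma$. It suffices to choose $\sigma$ outside a countable set.

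\step{3}{The sequence of Step 2 is generated by \eqref{scheme}.}
Let $T=I$. Define $S:\R\to\R$ by $Sx_n=s_n$ for all $n$, and $Sx=0$ at all other points. Inequality \eqref{nonspr} is trivial when $Sx=Sy$. Otherwise we may assume by symmetry that $Sx=1$ and $Sy=0$. Then $x\ge2$, and $2|Sx-Sy|^2=2\le|x-Sy|^2$. So $S$ is nonspreading, and $F=Fix(S)=\{0\}$. Finally, $U_nx=(1-\delta\gamma_n)x+\delta\gamma_nSx$, so \eqref{scheme} coincides with \eqref{control}.
\end{proof}

The argument also tells us exactly when each of the three natural limits is attained.

\begin{cor}
Assume \textup{(C1)}, \textup{(C2)} and \eqref{standing}, and consider all choices of $H,C,T,S,u,x_1$ as in Theorem \ref{main} with $F\neq\emptyset$. The scheme \eqref{scheme} always converges strongly
\begin{enumerate}
\item to $P_{Fix(T)}u$ if and only if $d(1-\beta)=0$;
\item to $P_{Fix(S)}u$ if and only if $d(\beta)=0$;
\item to a point of $F$ if and only if $d(\beta)=d(1-\beta)=\infty$.
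\end{enumerate}
\end{cor}

\begin{proof}
Sufficiency is contained in Theorem \ref{main}. For necessity, apply \eqref{formula} to the sequences \eqref{test}. In (1) the limit is $\ell=1$ for $\gamma=1-\beta$, in (2) it is $\ell=1$ for $\gamma=\beta$, and in (3) it is $\ell=0$ for both.
\end{proof}

The choice $\delta=1$, $\beta_n=0$, $T=I$ in Theorem \ref{main}(ii) answers the question of \cite{Kurokawa}.

\begin{cor}
Let $S:C\to C$ be nonspreading with $Fix(S)\ne\emptyset$, and let $(\alpha_n)\subset(0,1)$ satisfy \textup{(C1)} and \textup{(C2)}. For all $u,x_1\in C$, the sequence $x_{n+1}=\alpha_nu+(1-\alpha_n)Sx_n$ converges strongly to $P_{Fix(S)}u$.
\end{cor}

\begin{rem}
A summable sequence has density $0$, and $c_n/\alpha_n\to\tau\in[0,\infty]$ implies $d(c)=\tau$. So Theorem \ref{main} contains Theorem \ref{source}.

For $\alpha_n=1/(n+1)$, the relation $d(c)=\tau$ means that $\sum_{n\le k<\lambda n}c_k\to\tau\log\lambda$ for every $\lambda>1$. With this $(\alpha_n)$, $\delta<1$ and $F\neq\emptyset$, we have the following examples.
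\begin{itemize}
\item If $\beta_n=1$ when $n$ is a square and $\beta_n=0$ otherwise, then $x_n\to P_Fu$, although $\beta_n(1-\beta_n)=0$ for every $n$.
\item If $\beta_n=n^{-1/2}$ when $n$ is a square and $\beta_n=0$ otherwise, then (ii) applies with $\tau=1/2$, although $\beta_n/\alpha_n$ has lower limit $0$ and upper limit $\infty$.
\item If $\beta_n=1-n^{-s}$, then $x_n\to P_Fu$ for $0<s<1$ and $x_n\to P_{Fix(T)}u$ for $s>1$. For $s=1$ the method can diverge.
\end{itemize}
\end{rem}

\begin{rem}
In the proofs of (i)--(iii), inequality \eqref{nonspr} enters only through Lemma \ref{maps} and, when $\delta=1$, Proposition \ref{regular}. Hence, for $\delta<1$, these parts hold for every quasi-nonexpansive $S$ with $I-S$ demiclosed at $0$. One only replaces Lemma \ref{maps}(1) by $\|Sx-y\|\le\|x-y\|+2\|y-p\|$, where $p\in Fix(S)$.

Suppose that such an $S$ is also strongly quasi-nonexpansive. This means that $y_n-Sy_n\to0$ whenever $(y_n)$ is bounded, $q\in Fix(S)$ and $\|y_n-q\|-\|Sy_n-q\|\to0$. Then the case $\delta=1$, $\limsup\beta_n<1$ is covered too. Indeed, the first inequalities in \eqref{descent1} and \eqref{descent2}, together with Lemma \ref{telescope}, give $(\|x_n-q\|^2-\|Sx_n-q\|^2)\in\cL$. So $(r_n^S)$ is almost null, which is all that Proposition \ref{regular} was used for. This extends the second and third cases of \cite[Theorem 3]{GLMR}. The first case of that theorem has $\delta=1$ and $\beta_n\to1$, and lies outside \eqref{standing}.
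\end{rem}

\begin{rem}
The restriction $\limsup\beta_n<1$ cannot simply be deleted from \eqref{standing}. On $\R$ take $\delta=u=x_1=1$, $Tx=-x$ and $Sx=|x|$. The mapping $S$ is nonspreading by the reverse triangle inequality. Let
\[
(\alpha_n,\beta_n)=\begin{cases}\big((n+1)^{-1},\,0\big)&\text{for even }n,\\ \big((n+1)^{-2},\,1\big)&\text{for odd }n.\end{cases}
\]
Then $d(\beta)=d(1-\beta)=\infty$ and $F=\{0\}$. The numbers $a_n=1-|x_n|\ge0$ satisfy $a_{n+1}\le(1-\alpha_n)a_n+2(n+1)^{-2}$, so $|x_n|\to1$ by Lemma \ref{xu}. Since $x_n+x_{n+1}\to0$ along the odd integers, $(x_n)$ diverges.
\end{rem}

\begin{thebibliography}{99}

\bibitem{Aoyama} K. Aoyama, \emph{Approximation of fixed points of nonexpansive mappings and quasinonexpansive mappings in a Hilbert space}, arXiv:1709.08901.

\bibitem{Chidume} C.E. Chidume, C.O. Chidume, \emph{Iterative approximation of fixed points of nonexpansive mappings}, J. Math. Anal. Appl. 318 (2006), 288--295.

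\bibitem{CMMY} F. Cianciaruso, G. Marino, L. Muglia, Y. Yao, \emph{On a two-step algorithm for hierarchical fixed point problems and variational inequalities}, J. Inequal. Appl. 2009, Article ID 208692.

\bibitem{CMRS} F. Cianciaruso, G. Marino, A. Rugiano, B. Scardamaglia, \emph{On strong convergence of Halpern's method using averaged type mappings}, J. Appl. Math. 2014, Article ID 473243; arXiv:1405.0856.

\bibitem{DR} J.M. Dye, S. Reich, \emph{Unrestricted iterations of nonexpansive mappings in Hilbert space}, Nonlinear Anal. 18 (1992), 199--207.

\bibitem{GLMR} J. Garcia Falset, E. Llorens-Fuster, G. Marino, A. Rugiano, \emph{On strong convergence of Halpern's method for quasi-nonexpansive mappings in Hilbert spaces}, Math. Model. Anal. 21 (2016), 63--82.

\bibitem{GK} K. Goebel, W.A. Kirk, \emph{Topics in Metric Fixed Point Theory}, Cambridge University Press, 1990.

\bibitem{Halpern} B. Halpern, \emph{Fixed points of nonexpanding maps}, Bull. Amer. Math. Soc. 73 (1967), 957--961.

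\bibitem{IT} S. Iemoto, W. Takahashi, \emph{Approximating common fixed points of nonexpansive mappings and nonspreading mappings in a Hilbert space}, Nonlinear Anal. 71 (2009), e2082--e2089.

\bibitem{Itoh} S. Itoh, W. Takahashi, \emph{The common fixed point theory of singlevalued mappings and multivalued mappings}, Pacific J. Math. 79 (1978), 493--508.

\bibitem{JS} C. Jaipranop, S. Saejung, \emph{On the strong convergence of sequences of Halpern type in Hilbert spaces}, Optimization 67 (2018), 1895--1922.

\bibitem{KT} F. Kohsaka, W. Takahashi, \emph{Fixed point theorems for a class of nonlinear mappings related to maximal monotone operators in Banach spaces}, Arch. Math. 91 (2008), 166--177.

\bibitem{Kurokawa} Y. Kurokawa, W. Takahashi, \emph{Weak and strong convergence theorems for nonspreading mappings in Hilbert spaces}, Nonlinear Anal. 73 (2010), 1562--1568.

\bibitem{KC} H.J. Kushner, D.S. Clark, \emph{Stochastic Approximation Methods for Constrained and Unconstrained Systems}, Springer, 1978.

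\bibitem{MX} G. Marino, H.K. Xu, \emph{Explicit hierarchical fixed point approach to variational inequalities}, J. Optim. Theory Appl. 149 (2011), 61--78.

\bibitem{MM} A. Moudafi, P.-E. Maing\'e, \emph{Towards viscosity approximations of hierarchical fixed-point problems}, Fixed Point Theory Appl. 2006, Article ID 95453.

\bibitem{Osilike} M.O. Osilike, F.O. Isiogugu, \emph{Weak and strong convergence theorems for nonspreading-type mappings in Hilbert spaces}, Nonlinear Anal. 74 (2011), 1814--1822.

\bibitem{Suzuki07} T. Suzuki, \emph{A sufficient and necessary condition for Halpern-type strong convergence to fixed points of nonexpansive mappings}, Proc. Amer. Math. Soc. 135 (2007), 99--106.

\bibitem{Suzuki14} T. Suzuki, \emph{Fixed point theorems for a new nonlinear mapping similar to a nonspreading mapping}, Fixed Point Theory Appl. 2014, 2014:47.

\bibitem{Xu} H.K. Xu, \emph{Iterative algorithms for nonlinear operators}, J. London Math. Soc. 66 (2002), 240--256.

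\end{thebibliography}

\end{document}
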